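# When Does Parameter-Free Norm Regularization Need a Second Stage?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the parameter-free method of Lawrence, Kalinsky, Bradfield, Carmon, and Hinder can be simplified. Their method computes a norm-regularized empirical risk minimizer, keeps only its norm, and retrains on fresh samples. They raise the possibility that the first minimizer is already good enough. We settle this for all three norms they consider.

For the Manhattan and infinity norms, the answer is no. We construct problems with $n$ samples in dimension $d$ on which every point of the regularization path has suboptimality $\Omega(\min\{1,d/n\})$. This is tight up to a logarithmic factor.

For the Euclidean norm, no such example exists. The first minimizer attains the optimal known-parameter rate, with no extra logarithmic factor, at every confidence level and in every dimension. The guarantee holds for all sufficiently large regularization parameters at once, although the estimator is not uniformly stable. We also give matching bounds on how accurately this minimizer must be computed.

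## 1 Introduction

Penalizing the norm of a model is a common way to learn from little data. With a squared norm, the right penalty depends on the distance $R^\star$ from the origin to the optimum, which is rarely known. Without the square, the penalty only needs to exceed the noise in the empirical gradient. This makes norm-regularized empirical risk minimization (ERM),

$$\hat x_\lambda\in\arg\min_{x\in\mathcal X}\ \frac1n\sum_{i=1}^n f_i(x)+\lambda\|x\|,\tag{1}$$

a natural parameter-free method for stochastic convex optimization.

Lawrence et al. [1] use (1) to show that not knowing $R^\star$ costs only a constant factor in sample complexity. However, they do not output $\hat x_\lambda$. A second stage runs a stochastic gradient method on $n$ new samples in a ball of radius $2\|\hat x_\lambda\|$. They explain that existing high-probability bounds for ERM lose a factor of $\log n$, even for the Euclidean norm with a known Lipschitz constant. This leaves open whether the loss comes from the estimator or from its analysis.

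**Our contributions.** In this paper, we

1. Construct examples showing that the second stage cannot be dropped for the Manhattan or infinity norm (Theorem 1). With $d=O(n)$, every solution of (1), for every $\lambda$, has constant suboptimality. The two-stage method achieves $\tilde O(1/\sqrt n)$ on the same problems.
2. Prove that the second stage can be dropped for the Euclidean norm (Theorem 2). With the data-dependent $\lambda$ of [1], the point $\hat x_\lambda$ satisfies their two-stage guarantee up to a universal constant. This is our main technical result.
3. Show that solving the Euclidean problem only to gradient norm $\varepsilon$ costs an additional $\Theta(LR^\star\varepsilon/\lambda)$ in the worst case, where $L$ is the Lipschitz constant (Theorem 3).

### 1.1 Related work

**Parameter-free optimization.** With known parameters, the optimal suboptimality at confidence $1-\delta$ is $\Theta(LR^\star\min\{1,\sqrt{\ln(1/\delta)/n}\})$ [2, Proposition 1]. Methods that see one gradient per sample cannot match it when $R^\star$ is unknown [2, Theorem 2]. The two-stage method of [1] does match it. Kreisler et al. [3] also remove the need for a Lipschitz estimate, by assuming a model–loss structure and returning a clipped predictor.

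**Stability.** ERM with the ridge penalty $\frac\mu2\|x\|_2^2$ is uniformly stable [4, 5]. High-probability bounds for stable algorithms [6, 7] lead to a deviation term of order $L^2\ln n\ln(1/\delta)/(\mu n)$ [8].

The estimator (1) is not uniformly stable. For example, if $\mathcal X=[0,1]$ and $f_i(x)=-S_ix$, one sample can move it from $0$ to $1$. A nonzero Euclidean solution of (1) is a ridge solution, but for a data-dependent $\mu$. A union bound over $\mu$ turns $\ln(1/\delta)$ into $\ln(n/\delta)$. Thus, even removing the factor $\ln n$ for each fixed $\mu$ would not give Theorem 2 by this route.

**Lower bounds for ERM.** Following [5], Feldman [9] showed that some empirical minimizers overfit in dimension $O(n)$, including in $\ell_p$ geometries. Burla and Livni [10] made the overfitting minimizer unique, by recording the sample in auxiliary coordinates and linking this record to a codeword. Our examples use Feldman's loss and adapt their idea to an entire regularization path. We also use the device of Carmon, Livni, and Yehudayoff [11] of subtracting a linearization at the optimum to make the losses nonnegative.

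### 1.2 Notation

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal X$. As in [1], the loss $f(x;S)$ is convex and differentiable in $x$. No bound on its smoothness is assumed.

The data $S_1,\dots,S_n$ are i.i.d., with $n\ge2$. Write $f_i=f(\cdot\,;S_i)$, $\bar F=\frac1n\sum_i f_i$, and $F=\mathbb E f(\cdot\,;S)$. We use $\mathbb E_S$ and $\mathbb P_S$ for integration over a fresh sample $S$ with the data fixed. We assume that $F$ attains its minimum $F^\star$. Let $x^\star$ be a minimizer of least norm, and abbreviate $R=R^\star=\|x^\star\|$.

We call $f$ $L$-Lipschitz if $\|\nabla f(x;S)\|_*\le L$ for all $x\in\mathcal X$ and all $S$. Following [1], $\mathbf L_j$ denotes a bound on $|\nabla_jf|$. The Lipschitz parameter is $\|\mathbf L\|_\infty$ for the Manhattan norm and $\|\mathbf L\|_1$ for the infinity norm. The letter $C$ denotes a universal constant that may change between occurrences.

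**Paper outline.** Section 2 treats the Manhattan and infinity norms, Section 3 the Euclidean norm, and Section 4 inexact solutions. Appendix A states the standard Facts 1–4 used in the proofs.

## 2 When does norm regularization fail?

### 2.1 A lower bound for the entire regularization path

Call $x$ a *path point* if it minimizes $\bar F$ over $\{x'\in\mathcal X:\|x'\|\le\|x\|\}$. Every solution of (1), for every $\lambda\ge0$, is a path point. The next result therefore applies however $\lambda$ is tuned.

**Theorem 1.** *Let $p\in\{1,\infty\}$, $d\ge8$, and $N=\min\{4n,\lfloor(d-1)/7\rfloor\}$. For the $p$-norm on $\mathcal X=\mathbb R^d$, there is a problem with $R^\star=1$ and Lipschitz parameter at most $7$ such that, with probability at least $1-e^{-N/12}$, every path point $x$ satisfies*

$$F(x)-F^\star\ge\frac{N}{36n}.$$

Both unit balls have high-dimensional flat faces. The penalty is constant on such a face, so an arbitrarily weak term in the loss can steer the solution to a point that overfits.

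*Proof.* Let $S\in\{0,\dots,N\}$, where each nonzero value has probability $1/(4n)$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $e_0=0$. Set $M=6N$ and $D=7N$. We first construct a loss in a variable $u=(y,w)\in\mathbb R^N\times\mathbb R^M$.

*Step 1: a loss that only unseen samples incur.* Choose vectors $c_A\in\{\pm1\}^M$, one for each $A\subseteq\{1,\dots,N\}$, such that

$$c_A\cdot c_B\le M/2\qquad\text{for }A\ne B.\tag{2}$$

A greedy choice works. By Hoeffding's inequality, each chosen vector excludes at most a fraction $e^{-M/8}\le2^{-N}$ of the cube.

Let $w_A=(\mathbf 1+c_A)/2$ and $w^\circ=\mathbf 1/2$. For $j\ge1$, consider the function

$$w\mapsto\max_{A\not\ni j}\Big(\frac{c_A\cdot(2w-\mathbf 1)}M-\frac12\Big)_+.$$

It vanishes at $w^\circ$, vanishes at $w_A$ if $j\in A$, and equals $1/2$ at $w_A$ if $j\notin A$. Let $g_j$ be its Moreau envelope with a sufficiently small parameter, and let $g_0=0$. For $j\ge1$, the function $g_j$ is convex, differentiable, and nonnegative, with the same zeros. Its partial derivatives are at most $2/M$ in magnitude, and $g_j(w_A)\ge1/4$ for $j\notin A$.

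*Step 2: steering the minimizer.* Let $\bar y=\frac1n\sum_ie_{S_i}$ and $y^\circ=\mathbb Ee_S=\mathbf 1/(4n)$. The possible values of $\bar y$ are finitely many points of the Euclidean unit ball, and none equals $y^\circ$. Hence there is a smooth map $\Phi:\mathbb R^N\to\mathbb R^M$, vanishing for $\|y\|_2\ge2$, with

$$\Phi(y^\circ)=w^\circ,\qquad\Phi(\bar y)=w_{\operatorname{supp}(\bar y)}\ \text{ for every possible }\bar y.$$

Let $\operatorname{hub}(v)$ equal $\|v\|_2^2/2$ for $\|v\|_2\le4$ and $4\|v\|_2-8$ otherwise. Define

$$q_j(y,w)=\operatorname{hub}(y-e_j)+\kappa\sqrt{1+\|w-\Phi(y)\|_2^2}.$$

This function is differentiable with bounded gradient. It is also convex for small $\kappa>0$, as we can check locally:

- On $\{\|y\|_2>2\}$, both terms are convex.
- On $\{\|y\|_2<3\}$, the Hessian of the first term is the identity in the $y$ block. The Hessian of the second is a positive semidefinite matrix plus $\kappa$ times a uniformly bounded matrix supported on that block.

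Set $\psi_j(u)=g_j(w)+\eta q_j(y,w)$, with $\eta>0$ so small that every partial derivative is at most $3/D$ in magnitude.

Let $A=\operatorname{supp}(\bar y)$. The empirical average of $\psi_{S_i}$ has three terms, and $\hat u=(\bar y,w_A)$ minimizes each of them. It is the only minimizer, since the Huber term forces $y=\bar y$ and the square-root term then forces $w=\Phi(\bar y)$. Likewise, $u^\circ=(y^\circ,w^\circ)$ minimizes each term of $\mathbb E\psi_S$ and is its only minimizer. Both points lie in $[0,1]^D$, and

$$\mathbb E_S[\psi_S(\hat u)-\psi_S(u^\circ)]\ge\mathbb E_S\,g_S(w_A)\ge\frac{N-|A|}{16n}.\tag{3}$$

*Step 3: placing the construction on a flat face.* Write the first $D+1$ coordinates of $x$ as $(x_0,z)\in\mathbb R\times\mathbb R^D$. The loss will ignore any remaining coordinates. Introduce the linear coordinates

$$(s,u)=\begin{cases}(x_0,\ 2z)&\text{if }p=\infty,\\(x_0+\mathbf 1\cdot z,\ 2Dz)&\text{if }p=1,\end{cases}$$

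and define

$$f(x;S)=\sqrt{1+(s-1)^2}+\psi_S(u).$$

In both cases the Lipschitz parameter is at most $7$. We always have $\|x\|_p\ge s$. Equality holds if $s\ge1/2$, $u\in[0,1]^D$, and the ignored coordinates are zero. Since $F$ is minimized exactly when $(s,u)=(1,u^\circ)$, it follows that $R^\star=1$.

Consider a path point. If $s<1/2$, its suboptimality is at least $\sqrt{5/4}-1>1/9\ge N/(36n)$. If $s\ge1/2$, then $u=\hat u$. Otherwise, moving to $(s,\hat u)$ would decrease $\bar F$ without increasing the norm.

Finally, the number of nonzero samples is binomial with mean $N/4$. By Fact 1, $|A|\le N/2$ with probability at least $1-e^{-N/12}$. On this event, (3) is at least $N/(32n)$. ∎

For $d\ge28n+1$, we have $|A|\le n\le N/2$ surely, so every path point has suboptimality at least $1/9$. In comparison, the two-stage method achieves $O(\sqrt{\ln(d/\delta)/n})$ on these problems [1, Theorem 2].

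### 2.2 The lower bound is nearly tight

For an arbitrary norm, define the *excess loss*

$$h(x;S)=f(x;S)-f(x^\star;S)-\big(\nabla f(x^\star;S)-\nabla F(x^\star)\big)\cdot(x-x^\star).$$

Write $h_i=h(\cdot\,;S_i)$ and $\bar h=\frac1n\sum_ih_i$. The following lemma combines the localization argument of [1] with the decomposition of [11].

**Lemma 1.** *Suppose $f$ is $L$-Lipschitz. Then $h(\cdot\,;S)$ is convex, nonnegative, and $3L$-Lipschitz on $\mathcal X$. It vanishes at $x^\star$ and has mean $F-F^\star$. Moreover, if $\lambda>0$ and*

$$\|\nabla\bar F(x^\star)-\nabla F(x^\star)\|_*\le\lambda/2,\tag{4}$$

*then $\|\hat x_\lambda\|\le3R$ and $\bar h(\hat x_\lambda)\le3\lambda R/2$.*

*Proof.* Convexity and the optimality of $x^\star$ give $h(x;S)\ge\nabla F(x^\star)\cdot(x-x^\star)\ge0$. The other properties of $h$ are immediate. Comparing $\hat x_\lambda$ with $x^\star$ in (1) and using (4) gives

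$$0\le\bar h(\hat x_\lambda)\le\lambda(R-\|\hat x_\lambda\|)+\frac\lambda2(\|\hat x_\lambda\|+R)=\frac\lambda2(3R-\|\hat x_\lambda\|).\qquad∎$$

**Proposition 1.** *Suppose $f$ is $L$-Lipschitz. With probability at least $1-\delta$, every $\lambda>0$ satisfying (4) also satisfies*

$$F(\hat x_\lambda)-F^\star\le3\lambda R+CLR\,\frac{d\ln(7n)+\ln(1/\delta)}n.$$

*Proof.* This is the covering argument of [11]. The set $\{x\in\mathcal X:\|x\|\le3R\}$ has an $R/n$-net of size at most $(7n)^d$, and $0\le h\le12LR$ on it. By Fact 1 and a union bound, with probability at least $1-\delta$ every net point satisfies

$$F(x)-F^\star\le2\bar h(x)+24LR\,\frac{d\ln(7n)+\ln(1/\delta)}n.$$

Apply this at the net point nearest to $\hat x_\lambda$, and use Lemma 1. ∎

The parameters $\lambda$ of [1] satisfy (4) with probability at least $1-\delta$ [1, Lemma 3]. Thus, for $p\in\{1,\infty\}$, the second stage becomes necessary at $d\approx\sqrt n$, up to logarithmic factors.

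## 3 The Euclidean norm needs no second stage

From now on, $\|\cdot\|$ is Euclidean and $f$ is $L$-Lipschitz. Fix $\delta\in(0,1)$ and define

$$t=\ln\frac6\delta,\qquad\sigma^2=\sup_{x\in\mathcal X}\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla\bar F(x)\|^2,\qquad\lambda_0=4\sigma\sqrt{\frac tn}+\frac{20Lt}{n-1}.$$

The parameter used in [1] is $\lambda_0$ with $L$ replaced by a known upper bound $\hat L$.

**Theorem 2.** *With probability at least $1-3\delta$, simultaneously for all $\lambda\ge\lambda_0$, every solution of (1) satisfies $\|\hat x_\lambda\|\le3R^\star$ and*

$$F(\hat x_\lambda)-F^\star\le C\left(\lambda+L\sqrt{\frac{\ln(6/\delta)}n}\right)R^\star.$$

Up to the constant, this is the Euclidean guarantee of [1, Theorem 2]. If $\hat L\le L\sqrt{n/t}$, their parameter is $O(L\sqrt{t/n})$, and the bound matches the known-parameter lower bound of [2].

The proof approximates $\hat x_\lambda$ by one of $\tilde O(\sqrt n)$ ridge solutions. For each of them we need a bound with no logarithmic factor that fails with probability much smaller than $1/\sqrt n$. Stability provides this for large losses (Section 3.2). Small losses require a further property of exact minimizers, which lets us replace the losses by affine functions (Section 3.3).

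### 3.1 Perturbing the sample

Fix $\mu>0$, and extend the data to an infinite i.i.d. sequence. For a finite index set $I$, let $\bar F_I$ and $\sigma_I$ be the analogues of $\bar F$ and $\sigma$, and let

$$x_I=\arg\min_{x\in\mathcal X}\ \bar F_I(x)+\frac\mu2\|x\|^2.$$

Write $x_\mu$ for $x_{\{1,\dots,n\}}$. The first inequality below is the usual stability bound. The second says that the losses are nearly affine between two ridge solutions, with an error that is *quadratic* in the perturbation.

**Lemma 2.** *For any $I$ and $J$, let $\xi=\nabla\bar F_I(x_J)-\nabla\bar F_J(x_J)$ and $\Delta=x_J-x_I$. Then*

$$\|\Delta\|\le\frac{\|\xi\|}\mu,\qquad\bar F_I(x_J)-\bar F_I(x_I)-\nabla\bar F_I(x_I)\cdot\Delta\le\frac{\|\xi\|^2}{4\mu}.$$

*Proof.* We have

$$0\underset{(i)}\le\bar F_I(x_J)-\bar F_I(x_I)-\nabla\bar F_I(x_I)\cdot\Delta\underset{(i)}\le\big(\nabla\bar F_I(x_J)-\nabla\bar F_I(x_I)\big)\cdot\Delta\underset{(ii)}\le\xi\cdot\Delta-\mu\|\Delta\|^2,$$

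where $(i)$ uses convexity and $(ii)$ uses the optimality conditions

$$(\nabla\bar F_I(x_I)+\mu x_I)\cdot\Delta\ge0\ge(\nabla\bar F_J(x_J)+\mu x_J)\cdot\Delta.$$

Both claims follow. ∎

Define the *influence* of a fresh sample by

$$a(S)=\frac{\|\nabla f(x_\mu;S)-\nabla\bar F(x_\mu)\|}{\mu n}.$$

Lemma 2 with $I=\{1,\dots,n+k\}$ and $J=\{1,\dots,n\}$ gives

$$\|x_{\{1,\dots,n+k\}}-x_\mu\|\le\sum_{i=n+1}^{n+k}a(S_i).\tag{5}$$

The next lemma controls the influence through $\sigma$. Its proof is a symmetrization argument and appears in Appendix B.

**Lemma 3.** *With probability at least $1-\delta$,*

$$\sup_{x\in\mathcal X}\mathbb E_S\|\nabla f(x;S)-\nabla\bar F(x)\|^2\le32\sigma^2+320L^2t/n.$$

### 3.2 Large losses

We first bound the losses that are much larger than the influence of the sample incurring them. The proof is a variant of the classical ghost-sample argument.

**Lemma 4.** *Fix $\mu>0$ and an integer $k\ge1$, and suppose $R>0$. With probability at least $1-n^2e^{-k}$, if $\|x_\mu-x^\star\|\le6R$ then*

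$$\mathbb E_S\big[h(x_\mu;S)\,\mathbb 1\{h(x_\mu;S)>24kL\,a(S)\}\big]\le C\Big(\bar h(x_\mu)+\frac{kLR}n\Big).$$

*Proof.* For a level $\theta>0$, define

$$E_\theta=\{S:h(x_\mu;S)\ge\theta,\ 12kL\,a(S)\le\theta\},\qquad N_\theta=|\{i\le n:h_i(x_\mu)\ge\theta/2\}|.$$

Fix $j\in\{0,\dots,n\}$, and let $\mathcal B$ be the event that $N_\theta=j$ and $\mathbb P_S(E_\theta)>e(j+k)/n$. We claim that $\mathbb P(\mathcal B)\le e^{-k}$.

Let $J=\{1,\dots,n+k\}$ and $Q=\{i\in J:h_i(x_J)\ge3\theta/4\}$. Suppose that $\mathcal B$ holds and that $S_{n+1},\dots,S_{n+k}\in E_\theta$. By (5), $\|x_J-x_\mu\|\le\theta/(12L)$. Hence every $h_i$ changes by at most $\theta/4$ between $x_\mu$ and $x_J$. It follows that $Q$ contains the last $k$ indices and that $|Q|\le j+k$.

By exchangeability, $Q$ is a uniformly random subset of $J$ given its size. Therefore

$$\mathbb P(\mathcal B)\Big(\frac{e(j+k)}n\Big)^k\le\Big(\frac{j+k}{n+k}\Big)^k,$$

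which proves the claim.

Let $H=18LR$ and $\theta_l=2^{-l}H$ for $l=1,\dots,\lceil\log_2n\rceil$. There are at most $n^2$ pairs $(l,j)$. Thus, with probability at least $1-n^2e^{-k}$, we have $\mathbb P_S(E_{\theta_l})\le e(N_{\theta_l}+k)/n$ for every $l$.

If $\|x_\mu-x^\star\|\le6R$, then $h(x_\mu;S)\le H$. A sample with $h(x_\mu;S)\in(\theta_l,2\theta_l]$ and $h(x_\mu;S)>24kL\,a(S)$ belongs to $E_{\theta_l}$. The expectation in the lemma is therefore at most

$$\frac Hn+\sum_l2\theta_l\,\frac{e(N_{\theta_l}+k)}n\le8e\,\bar h(x_\mu)+\frac{(2ek+1)H}n.$$

The last step uses that the levels $\theta_l\le2h_i(x_\mu)$ sum to at most $4h_i(x_\mu)$. ∎

### 3.3 Small losses

A union bound over $\mu$ requires $k\gtrsim\ln n$ in Lemma 4. Bounding the remaining losses by $24kL\,a(S)$ would then lose a logarithmic factor. The next lemma is the key to avoiding this.

For $r>0$, let $\mathcal G$ be the event that

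$$\sigma+L/\sqrt n\le\mu nr\qquad\text{and}\qquad\mathbb E_S\,a(S)^2\le r^2.\tag{6}$$

**Lemma 5.** *Fix $\mu,r,b>0$ and an integer $1\le m\le n/2$. Let $\mathcal B$ be the event that $\mathcal G$ holds and*

$$\mathbb E_S\min\{h(x_\mu;S),b\}>4\bar h(x_\mu)+28Lr.$$

*Then $\mathbb P(\mathcal B)\le4m/n+2\exp(-2mL^2r^2/b^2)$.*

*Proof.* Split the indices into $U=\{1,\dots,n-m\}$ and $W=\{n-m+1,\dots,n\}$. Let $x_{U+S}$ be the ridge solution for the samples in $U$ together with one more sample $S$. Define

$$\ell(x;S)=h(x_{U+S};S)+\nabla h(x_{U+S};S)\cdot(x-x_{U+S}).$$

In words, each loss is linearized at a solution *that was trained on that loss*. The function $\ell(\cdot\,;S)$ is affine, lies below $h(\cdot\,;S)$ on $\mathcal X$, and depends on the data only through $U$. Write $\operatorname{clip}(v)=\min\{b,\max\{0,v\}\}$.

*Step 1: the linearization is accurate for fresh samples.* Take $S=S_{n+1}$, $I=U\cup\{n+1\}$, and $J=\{1,\dots,n+1\}$. For $i\in I$, let

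$$D_i=f_i(x_J)-f_i(x_I)-\nabla f_i(x_I)\cdot(x_J-x_I)\ge0.$$

Since $h(\cdot\,;S)-f(\cdot\,;S)$ is affine, the function $h(\cdot\,;S)-\ell(\cdot\,;S)$ is $2L$-Lipschitz and equals $D_{n+1}$ at $x_J$. By (5),

$$h(x_\mu;S)\le\ell(x_\mu;S)+D_{n+1}+2L\,a(S).\tag{7}$$

Let $\mathcal G'=\{\sigma_J\le2\mu nr\}$. This event is invariant under permutations of $J$. It contains $\mathcal G$, because $\sigma_J^2\le\sigma^2+4L^2/n$. The vector $\xi$ of Lemma 2 is

$$\xi=-\frac1{|I|}\sum_{i\in W}\big(\nabla f_i(x_J)-\nabla\bar F_J(x_J)\big).$$

Therefore

$$\mathbb E[\mathbb 1_{\mathcal G'}D_{n+1}]\underset{(i)}=\mathbb E\Big[\frac{\mathbb 1_{\mathcal G'}}{|I|}\sum_{i\in I}D_i\Big]\underset{(ii)}\le\frac{\mathbb E[\mathbb 1_{\mathcal G'}\|\xi\|^2]}{4\mu}\underset{(iii)}\le\frac{m\,\mathbb E[\mathbb 1_{\mathcal G'}\sigma_J^2]}{\mu n^2}\underset{(iv)}\le\frac{2m}n\,Lr,$$

where

- $(i)$ uses that permuting the samples in $I$ preserves $x_I$, $x_J$, and $\mathcal G'$;
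- $(ii)$ uses Lemma 2;
- $(iii)$ uses $|I|\ge n/2$ and Fact 3, conditionally on the unordered samples in $J$;
- $(iv)$ uses $\sigma_J\le L$ and the definition of $\mathcal G'$.

By Markov's inequality, the event $\mathcal B_1=\mathcal G\cap\{\mathbb E_SD_{n+1}>Lr\}$ has probability at most $2m/n$.

*Step 2: the linearized losses converge uniformly.* Given the samples in $U$, the functions $\ell(\cdot\,;S_i)$ for $i\in W$ are i.i.d. and affine, with slopes of norm at most $3L$. Let $\mathcal B_2$ be the event that

$$\sup_{\|x-x_U\|\le4\sqrt m\,r}\Big[\mathbb E_S\operatorname{clip}\ell(x;S)-\frac1m\sum_{i\in W}\operatorname{clip}\ell(x;S_i)\Big]>25Lr.$$

Fact 4 gives $\mathbb P(\mathcal B_2)\le\exp(-2mL^2r^2/b^2)$.

*Step 3: at least half of the splits are typical.* Let $\mathcal T$ be the event that

$$\|x_\mu-x_U\|\le4\sqrt m\,r\qquad\text{and}\qquad\frac1m\sum_{i\in W}h_i(x_\mu)\le4\bar h(x_\mu).$$

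Condition on the unordered data. This determines $x_\mu$, $\mathcal G$, and $\mathcal B$, and makes the samples in $W$ a uniformly random subset of size $m$. On $\mathcal G$, Lemma 2 and Fact 3 bound the conditional mean of $\|x_\mu-x_U\|^2$ by $4m\sigma^2/(\mu n)^2\le4mr^2$. By Markov's inequality, each requirement of $\mathcal T$ fails with conditional probability at most $1/4$. Hence $\mathbb P(\mathcal B\cap\mathcal T)\ge\mathbb P(\mathcal B)/2$.

*Step 4: combining the bounds.* Suppose that $\mathcal G$ and $\mathcal T$ hold and that neither $\mathcal B_1$ nor $\mathcal B_2$ holds. Then

$$\mathbb E_S\min\{h(x_\mu;S),b\}\underset{(i)}\le\mathbb E_S\operatorname{clip}\ell(x_\mu;S)+3Lr\underset{(ii)}\le\frac1m\sum_{i\in W}\operatorname{clip}\ell(x_\mu;S_i)+28Lr\underset{(iii)}\le4\bar h(x_\mu)+28Lr.$$

Here $(i)$ uses (6), (7), and Step 1, $(ii)$ uses $\mathcal T$ and Step 2, and $(iii)$ uses $\mathcal T$ and $\operatorname{clip}\ell\le h$. Thus $\mathcal B\cap\mathcal T\subseteq\mathcal B_1\cup\mathcal B_2$, and the lemma follows from Step 3. ∎

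### 3.4 Proof of Theorem 2

The vector concentration bound [1, Lemma 3] states that i.i.d. vectors $V_i$ of norm at most $L$, with average $\bar V$, satisfy

$$\|\bar V-\mathbb EV_1\|\le\frac2n\Big(t\sum_{i=1}^n\|V_i-\bar V\|^2\Big)^{1/2}+\frac{10Lt}{n-1}$$

with probability at least $1-\delta$. Taking $V_i=\nabla f_i(x^\star)$ gives (4) for all $\lambda\ge\lambda_0$. We work on this event and on the event of Lemma 3.

Lemma 1 gives $\|\hat x_\lambda\|\le3R$, and so $F(\hat x_\lambda)-F^\star\le4LR$. We may therefore assume that $L,R>0$, $n\ge4$, and $t\le n$.

**Reduction to a grid.** Define

$$\mathcal M=\Big\{\frac{L\sqrt n}R\,(1+n^{-1/2})^{-j}:j=0,1,\dots\Big\}\cap\Big[\frac L{nR},\infty\Big).$$

This set is deterministic, and $|\mathcal M|\le1+3\sqrt n\ln n\le n^2$. Let $\omega=\sigma+L\sqrt{t/n}$, so that $\omega\le2L$ and $\lambda_0\ge4\omega\sqrt{t/n}$. We claim that for every $\lambda\ge\lambda_0$ and every solution $\hat x_\lambda$, some $\mu\in\mathcal M$ satisfies

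$$\|x_\mu-\hat x_\lambda\|\le\frac{3R}{\sqrt n}\qquad\text{and}\qquad\mu\ge\frac\omega R\sqrt{\frac tn}.\tag{8}$$

If $\|\hat x_\lambda\|\le R/\sqrt n$, take $\mu=L\sqrt n/R$ and use $\|x_\mu\|\le L/\mu$.

Otherwise, comparing $\hat x_\lambda$ with $0$ in (1) shows that $\lambda\le L$. The optimality conditions show that $\hat x_\lambda$ is the ridge solution with parameter

$$\hat\mu=\frac\lambda{\|\hat x_\lambda\|}\in\Big[\frac{\lambda_0}{3R},\frac{L\sqrt n}R\Big]\subseteq\Big[\frac L{nR},\frac{L\sqrt n}R\Big].$$

Let $\mu$ be the smallest grid point with $\mu\ge\hat\mu$, so that $\mu\le(1+n^{-1/2})\hat\mu$. Adding the optimality conditions for $\mu$ and $\hat\mu$ and using the monotonicity of $\nabla\bar F$ gives

$$\mu\|x_\mu-\hat x_\lambda\|^2\le(\mu-\hat\mu)\,\hat x_\lambda\cdot(\hat x_\lambda-x_\mu).$$

This proves (8).

Set $r=18R/\sqrt{nt}$. The second inequality in (8) says that $\omega/(\mu n)\le r/18$. Together with Lemma 3, it implies (6). The first inequality in (8) and Lemma 1 give

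$$\|x_\mu-x^\star\|\le6R,\qquad\bar h(x_\mu)\le\frac{3\lambda R}2+\frac{9LR}{\sqrt n},\qquad F(\hat x_\lambda)-F^\star\le\mathbb E_Sh(x_\mu;S)+\frac{3LR}{\sqrt n}.\tag{9}$$

**Large losses.** Let $k=\lceil t+4\ln n\rceil$. The conclusion of Lemma 4 holds for all $\mu\in\mathcal M$, except with probability $n^4e^{-k}\le\delta/6$. Since $k/n\le C\sqrt{t/n}$, the samples with $h(x_\mu;S)>24kL\,a(S)$ contribute at most $C(\lambda+L\sqrt{t/n})R$ to $\mathbb E_Sh(x_\mu;S)$.

It remains to show that

$$Z:=\mathbb E_S\big[h(x_\mu;S)\,\mathbb 1\{h(x_\mu;S)\le24kL\,a(S)\}\big]\le CLR\sqrt{t/n}.$$

**Small losses.** Let $n_0$ be a sufficiently large universal constant. If $n\le n_0$ or $t\ge\frac14\ln n$, then $k\le Ct$. In this case (6) gives $Z\le24kLr\le CLR\sqrt{t/n}$.

Otherwise, $n>n_0$, $\delta>6n^{-1/4}$, and $k\le5\ln n$. Apply Lemma 5 to every grid point, with

$$b=24k^2Lr,\qquad m=288k^5.$$

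For large $n_0$ we have $m\le n/2$, and the total failure probability is at most

$$|\mathcal M|\Big(\frac{4m}n+2e^{-k}\Big)\le\frac{C\ln^6n}{\sqrt n}\le\frac\delta2.$$

A sample counted in $Z$ with $a(S)\le kr$ has $h(x_\mu;S)\le b$. Hence

$$Z\le\mathbb E_S\min\{h(x_\mu;S),b\}+24kL\,\mathbb E_S\big[a(S)\mathbb 1\{a(S)>kr\}\big]\le4\bar h(x_\mu)+28Lr+24Lr,$$

where the last step uses Lemma 5 and $\mathbb E_Sa(S)^2\le r^2$. By (9), this exceeds the target for $Z$ by at most $6\lambda R$, which the bound in the theorem absorbs.

In both cases (9) gives the claimed suboptimality. The failure probabilities sum to at most $3\delta$. ∎

## 4 How accurately must the problem be solved?

Let $\mathcal X=\mathbb R^d$. Call $x\ne0$ *$\varepsilon$-stationary* if $\big\|\nabla\bar F(x)+\lambda x/\|x\|\big\|\le\varepsilon$. The uniformity in $\lambda$ in Theorem 2 yields a guarantee for such points. A rescaling of Feldman's example shows that its dependence on $\varepsilon$ cannot be improved.

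**Theorem 3.** *Let $0<\varepsilon\le\lambda/2$.*

1. *On the event of Theorem 2, if $\lambda\ge2\lambda_0$ then every $\varepsilon$-stationary point satisfies*
$$F(x)-F^\star\le C\Big(\lambda+L\sqrt{\frac tn}+\frac{L\varepsilon}\lambda\Big)R^\star.$$
2. *If $\lambda\le1/3$, there is a $\sqrt2$-Lipschitz problem with $d=12n+1$ and $R^\star=1$ such that, for every data set, some $\varepsilon$-stationary point satisfies $F(x)-F^\star\ge\varepsilon/(16\lambda)$.*

*Proof.* For the first part, let $\mu=\lambda/\|x\|$. Strong convexity gives

$$\|x-x_\mu\|\le\varepsilon\|x\|/\lambda\le\|x\|/2.$$

Thus $x_\mu\ne0$, and it solves (1) with parameter $\mu\|x_\mu\|\in[\lambda/2,3\lambda/2]$. Theorem 2 therefore applies to $x_\mu$. In particular, $\|x\|\le2\|x_\mu\|\le6R$, so $F(x)\le F(x_\mu)+6LR\varepsilon/\lambda$.

For the second part, take the vectors (2) with $N=2n$ and $M=12n$. Let $S$ be uniform on $\{1,\dots,N\}$, and set $\beta=\varepsilon/(2\lambda)$. Let $g_j$ be a Moreau envelope that approximates

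$$w\mapsto\max_{A\not\ni j}\Big(\frac{c_A\cdot w}{\sqrt M}-\frac\beta2\Big)_+$$

to within $\beta/4$. For $x=(s,w)$, define $f(x;S)=\sqrt{1+(s-1)^2}+g_S(w)$. This loss is $\sqrt2$-Lipschitz, and its least-norm population minimizer is $(1,0)$.

Let $A$ be the set of observed values and let $w=\beta c_A/\sqrt M$. For $j\in A$, the function $g_j$ and its gradient vanish at $w$. For $j\notin A$, we have $g_j(w)\ge\beta/4$. At least half of the values are unobserved, so $F(s,w)-F^\star\ge\beta/8$ for every $s$.

The derivative of the regularized objective in $s$ is negative at $s=1/2$ and positive at $s=1$. Choose $s\in[1/2,1]$ where it vanishes. The rest of the gradient has norm $\lambda\beta/\|x\|\le\varepsilon$. ∎

For example, take $\lambda=\Theta(L\sqrt{t/n})$ in the range covered by both parts. The optimal rate then holds for all $\varepsilon$-stationary points exactly when $\varepsilon=O(Lt/n)$.

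**Limitations.** The constant in Theorem 2 is large, and we have not tried to optimize it. We do not know whether the term $L\sqrt{t/n}$ can be removed when $\sigma\ll L$. Theorem 1 concerns the penalties used in [1] and does not rule out other one-stage methods. For instance, if $\mathbf L$ is known, applying Theorem 2 in the coordinates $\sqrt{\mathbf L_j}\,x_j$ gives the rate $\|\mathbf L\|_1\|x^\star\|_\infty\sqrt{t/n}$.

## References

[1] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, and O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.

[2] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

[3] I. Kreisler, Y. Carmon, and O. Hinder. Clipping the price of adaptivity at the tail. arXiv:2606.22669, 2026.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.

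[5] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. COLT, 2009.

[6] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.

[7] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.

[8] Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. NeurIPS, 2021.

[9] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[10] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

[11] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

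[13] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

[14] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## A Well-known results

**Fact 1 (Chernoff bounds).** The average of $n$ i.i.d. variables in $[0,H]$ with mean $\nu$ is at least $\nu/2-Hu/n$ with probability at least $1-e^{-u}$. A binomial variable with mean $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$.

**Fact 2 (bounded differences).** The average of $n$ i.i.d. vectors of Euclidean norm at most $L$ is within $L(1+\sqrt{2u})/\sqrt n$ of its mean with probability at least $1-e^{-u}$.

Both facts come from exponential moment bounds. They therefore also hold for sampling without replacement, by Hoeffding's convex comparison [12, Theorem 4] and its vector form [13].

**Fact 3.** If $v_1,\dots,v_q$ sum to zero and $W$ is a uniformly random subset of $m$ indices, then

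$$\mathbb E\Big\|\sum_{i\in W}v_i\Big\|_2^2\le\frac mq\sum_{i=1}^q\|v_i\|_2^2.$$

**Fact 4.** Let $\ell,\ell_1,\dots,\ell_m$ be i.i.d. affine functions whose slopes have Euclidean norm at most $G$. Let $B$ be a fixed Euclidean ball of radius $\rho$, and let $\operatorname{clip}$ be the projection onto $[0,b]$. With probability at least $1-e^{-2mu^2/b^2}$,

$$\sup_{x\in B}\Big[\mathbb E\operatorname{clip}\ell(x)-\frac1m\sum_{i=1}^m\operatorname{clip}\ell_i(x)\Big]\le\frac{2G\rho}{\sqrt m}+u.$$

This follows from symmetrization, contraction, and McDiarmid's inequality [14, Chapter 26].

## B Proof of Lemma 3

Let $J=\{1,\dots,2n\}$. We first show that

$$\mathbb P\big(\sigma_J^2>4\sigma^2+40L^2t/n\big)\le\delta/3.\tag{10}$$

Condition on the unordered samples in $J$. Choose $x$ such that the vectors $v_i=\nabla f_i(x)-\nabla\bar F_J(x)$ have mean squared norm at least $\sigma_J^2/2$ over $J$. The first $n$ samples are drawn without replacement, and $\|v_i\|\le2L$. By Facts 1 and 2, with probability at least $1-2e^{-t}=1-\delta/3$,

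$$\sigma^2\ge\frac1n\sum_{i=1}^n\|v_i\|^2-\Big\|\frac1n\sum_{i=1}^nv_i\Big\|^2\ge\frac{\sigma_J^2}4-\frac{4L^2t}n-\frac{6L^2t}n.$$

This proves (10).

Now condition on data $S_1,\dots,S_n$ for which the lemma's bound fails. Choose $x$ with

$$V:=\mathbb E_S\|\nabla f(x;S)-\nabla\bar F(x)\|^2>32\sigma^2+320L^2t/n.$$

The integrand lies in $[0,4L^2]$. Hence, with conditional probability at least $1-16L^2/(nV)\ge1/2$,

$$\frac V2\underset{(i)}\le\frac1n\sum_{i=n+1}^{2n}\|\nabla f_i(x)-\nabla\bar F(x)\|^2\underset{(ii)}\le\frac1{2n^2}\sum_{i,j\in J}\|\nabla f_i(x)-\nabla f_j(x)\|^2\underset{(iii)}\le4\sigma_J^2,$$

where $(i)$ uses Chebyshev's inequality, $(ii)$ uses Jensen's inequality, and $(iii)$ uses the pairwise formula for the variance. In this case the event in (10) occurs. The lemma's bound therefore fails with probability at most $2\delta/3$. ∎
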